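# Optimal community detection in correlation networks of autocorrelated time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many weighted networks the weights are sample correlations between time series. The edges are then dependent, and the series are usually autocorrelated. We determine the optimal error of community detection in a Gaussian block model for such networks, including the constant in the exponent and the threshold for exact recovery. The model allows unequal communities, heterogeneous connectivity, a global signal, and an unknown temporal covariance. With $n$ nodes and $T$ time points, autocorrelation enters only through an effective sample size. This quantity is Bartlett's classical one when $T\gg n$, is the full length $T$ when $T\ll n$, and is an explicit spectral functional in between. The optimal exponent is attained by a pseudo-likelihood algorithm that uses block sums of powers of the network and needs no access to the series.

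## 1 Introduction

Many weighted networks are computed from other data. In brain imaging, climate science and finance, each node carries a time series, and an edge records the sample correlation of two series. Finding groups of nodes with similar connections is a basic step in analyzing these networks.

The theory of community detection mostly concerns the stochastic block model (SBM), in which edges are independent given the labels. Xu, Jog and Loh (2020) found the optimal error exponent for its homogeneous weighted version. Cerqueira and Levina (2023) extended the pseudo-likelihood method of Amini et al. (2013) to Gaussian weights and applied it to fMRI networks, since Fisher-transformed correlations are nearly normal. However, Fisher's transformation does not make different edges independent.

Correlation networks have also been studied directly. Bunea et al. (2020) found the order of the separation needed to cluster variables exactly from independent samples. Lee, Deng and Ning (2022) considered matrix-valued data, and Levin (2026) analyzed spectral embeddings. Sharp constants are known for the related problem of clustering isotropic Gaussian mixtures (Ndaoud, 2022; Chen and Yang, 2021). For unknown noise covariance, Chen and Zhang (2024) treat low dimensions, where the covariance can be estimated. Huang and Gu (2025) show that the known-covariance rate can be out of reach in high dimensions.

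A separate literature deals with autocorrelation. The usual correction replaces $T$ by the effective sample size of Bartlett (1946), which describes the variance of a single correlation; see Afyouni, Smith and Nichols (2019) for fMRI. To our knowledge, the corresponding quantity for community detection has not been identified. The difficult case is $T\asymp n$, which is typical of fMRI and in which the temporal covariance cannot be estimated consistently from the network.

Here we identify this quantity and prove matching upper and lower bounds on the clustering error for all $T\gg\log n$. The lower bound holds even when all model parameters are known. The algorithm is given only the network and the number of communities.

Several ingredients come from earlier work. Refining a spectral estimate on held-out nodes is standard (Gao et al., 2017). Our polynomial filters are related to nonlinear shrinkage (Ledoit and Péché, 2011) and to preprocessing under rotationally invariant noise (Barbier et al., 2023). The formula in Theorem 2 is a multiplicative analogue of the free Fisher information of Voiculescu (1993). The main new steps are Lemma 3, which shows that polynomials capture all the Fisher information in the network, and Lemma 4, which shows that this information governs the likelihood ratio at diverging separations.

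Section 2 gives the model and the algorithm, and Section 3 states the results. Section 4 compares them with the weighted SBM, and Section 5 discusses limitations. Proofs are in Section 6.

## 2 A Pseudo-Likelihood Algorithm for Correlation Networks

Node $i$ has a label $c_i\in\{1,\dots,K\}$ and a series $x_i\in\mathbb R^T$. The series are jointly Gaussian and centered, with

$$\operatorname{Cov}(x_i,x_j)=P_{ij}A,\qquad P_{ii}=1,\qquad P_{ij}=B_{c_ic_j}\quad(i\ne j).$$

The temporal covariance $A$ is any matrix with $\operatorname{tr}A=T$ and $\kappa^{-1}I\preceq A\preceq\kappa I$. Stationarity is not required. We observe only

$$R_{ij}=\frac{\langle x_i,x_j\rangle}{|x_i|\,|x_j|},$$

or equivalently its Fisher transform. Unknown node variances do not affect $R$. Subtracting temporal means gives the same model in dimension $T-1$.

The block matrix is

$$B=b\,\mathbf 1\mathbf 1^\top+\delta B_0 .$$

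Here $b\in[0,b_0]$ is the strength of a signal common to all nodes, $\delta>0$ is the strength of the communities, and $B_0$ is any positive definite matrix. We fix $K\ge2$, $\kappa$, $B_0$ and $b_0<1$, and let $T,A,b,\delta$ depend on $n$. The community sizes satisfy $n_k/n\to\pi_k>0$.

The usual pseudo-likelihood describes a node by its total weight to each community. We also use the total weight of longer walks. Given a node set $I_2$ with estimated membership matrix $\hat U$, define for $i\notin I_2$

$$S_i=\big(R_{iI_2}\hat U,\ R_{iI_2}R_{I_2I_2}\hat U,\ \dots,\ R_{iI_2}R_{I_2I_2}^{J-1}\hat U\big)^\top\in\mathbb R^{KJ}.\tag{1}$$

We treat these vectors as a Gaussian mixture with a common, unrestricted covariance. Let $\mathrm{SC}(I)$ denote constant-factor approximate $K$-means on the rows of the $K-1$ leading eigenvectors of the doubly centered matrix $R_{II}$.

> **Algorithm 1.** Input: $R$, $K$, a walk length $J$, and a number of folds $M\ge3$.
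>
> The routine $\mathrm{Pass}(I,\mathrm{init})$ splits $I$ at random into $M$ folds of nearly equal size. For each fold $I_0$ it does the following.
>
> 1. Let $I_1$ be another fold and $I_2=I\setminus(I_0\cup I_1)$. Run $\mathrm{init}$ separately on $I_1$ and $I_2$. Permute the label names on $I_1$ to agree best with $\mathrm{SC}(I)$.
> 2. Compute (1) for $i\in I_0\cup I_1$.
> 3. On $I_1$, compute the community means $\hat\mu_k$ of the $S_i$ and their pooled within-community covariance $\hat\Lambda$.
> 4. Give $i\in I_0$ the label minimizing $(S_i-\hat\mu_k)^\top\hat\Lambda^{+}(S_i-\hat\mu_k)$, where $\hat\Lambda^+$ is the pseudoinverse.
>
> Return $\mathrm{Pass}(\{1,\dots,n\},\mathrm{init})$, with $\mathrm{init}(I)=\mathrm{Pass}(I,\mathrm{SC})$.

For fixed $J$ and $M$, the cost is $O(n^2)$ plus a bounded number of spectral clusterings.

## 3 Optimality results

Let $L(\hat c,c)$ be the fraction of mislabeled nodes, minimized over permutations of the label names. For a $T\times n$ matrix $Z$ with independent standard normal entries and columns $z_i$, define

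$$T_*=\mathbb E\Big[\,\mathbb E\big(z_1^\top z_2\mid Z^\top AZ\big)^2\Big],\qquad T_B=\frac{T^2}{\operatorname{tr}A^2}.$$

The number $T_*$ is the Fisher information about one correlation, at $P=I$, contained in the Gram matrix of all $n$ series. The number $T_B$ is Bartlett's effective sample size.

### 3.1 The optimal error rate

Write $B_k$ for the $k$th column of $B$, and set

$$\Gamma=B+(1-b)\operatorname{diag}\Big(\frac1{n\pi_k}\Big),\qquad \eta_{kl}^2=\frac{(B_k-B_l)^\top\Gamma^{-1}(B_k-B_l)}{1-b},\qquad D=\frac{T_*}{8}\min_{k\ne l}\eta_{kl}^2 .$$

**Theorem 1 (Optimal exponent).** *Suppose that $T/\log n\to\infty$, $D\to\infty$ and $D=O(\log n)$. Fix $\varepsilon\in(0,1)$.*

*(a) There are $J$ and $M$, depending only on $\varepsilon$ and $\kappa$, for which Algorithm 1 satisfies*

$$\mathbb P\big(L(\hat c,c)\le e^{-(1-\varepsilon)D}\big)\to1 .$$

*(b) Let $c$ be uniform among labelings with sizes $n_1,\dots,n_K$, and suppose $(1+\varepsilon)D\le\log n$. Every estimator based on $R$, even one that knows $A$, $B$ and the sizes, satisfies*

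$$\mathbb P\big(L(\hat c,c)\le e^{-(1+\varepsilon)D}\big)\to0 .$$

In this range, exact recovery therefore succeeds with probability tending to one if $\liminf D/\log n>1$. It fails with probability tending to one if $\limsup D/\log n<1$. When $T=O(n)$, the threshold simplifies to

$$\min_{k\ne l}\,(B_{kk}+B_{ll}-2B_{kl})\sim\frac{8(1-b)\log n}{T_*}.$$

The left side is the separation measure of Bunea et al. (2020).

### 3.2 The effective sample size

We use the following form of the Marchenko–Pastur theorem (Silverstein and Bai, 1995). Suppose $T/n\to\gamma\in(0,\infty)$ and the spectral distribution of $A$ converges to $\nu$. Then that of $Z^\top AZ/n$ converges to a law $\mu$ whose transform $m(z)=\int(z-x)^{-1}d\mu(x)$ satisfies

$$z=\frac1{m(z)}+\gamma\int\frac{a\,d\nu(a)}{1-a\,m(z)},\qquad \operatorname{Im}z>0.\tag{2}$$

This law has an atom $(1-\gamma)_+$ at zero and a density $\rho$ on $(0,\infty)$.

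**Theorem 2 (Effective sample size).** *We have $T_B\le T_*\le T$, and $T_*$ is nondecreasing in $n$. As $T\to\infty$:*

*(a) $T_*/T\to1$ if $T/n\to0$;*

*(b) $T_*/T_B\to1$ if $T/n\to\infty$;*

*(c) in the setting of (2),*

$$\frac{T_*}{n}\ \to\ \frac{1-(1-\gamma)_+^3}{3}+\frac{4\pi^2}{3}\int_0^\infty x^2\rho(x)^3\,dx .$$

By part (a), autocorrelation costs nothing in the exponent when the network is large. The first term in part (c) is a lower bound that does not depend on $A$.

## 4 Comparison with the weighted stochastic block model

Consider $K$ equal communities with correlation $a=b+\delta$ within communities and $b$ between them. Then

$$D=\frac{T_*\,n\delta^2}{4(1-b)\{K(1-b)+n\delta\}} .$$

For $A=I$ and $K=2$ this agrees with the exponent of Ndaoud (2022).

Suppose instead that the Fisher-transformed weights are modeled as independent with Bartlett's variance $1/T_B$. The optimal exponent of that model, computed by Cerqueira and Levina (2023), is $D_{\rm ind}=nT_B(\operatorname{artanh}a-\operatorname{artanh}b)^2/(4K)$. Hence

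$$\frac{D}{D_{\rm ind}}\sim\frac{T_*}{T_B}\cdot(1+b)^2\cdot\frac{K(1-b)}{K(1-b)+n\delta}.$$

The two models agree when $T\gg n$, $b\to0$ and $n\delta\to0$. When $T=O(n)$, the condition $D\to\infty$ forces $n\delta\to\infty$, and the independent-edge model overstates the exponent by an unbounded factor.

Bartlett's correction errs in the other direction. For an AR(1) process with coefficient $0.9$, we have $T_B/T\to0.19/1.81\approx0.105$. If $T=n/2$, Theorem 2 gives $\lim T_*/T\ge7/12$. The attainable exponent is then more than five times the one obtained by using $T_B$ in place of $T_*$.

## 5 Discussion

A pseudo-likelihood based on block sums attains the optimal exponent in correlation networks once it includes longer walks and a full covariance matrix. The longer walks let the other nodes serve as a sample from which the temporal dependence is partly removed.

Our results assume that all nodes share one temporal covariance, that $K$ is fixed, and that all community separations have the same order. They also exclude $T\asymp\log n$. The guarantees are asymptotic, and we have not studied finite-sample performance or the choice of $J$ in practice.

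## 6 Proofs

The letter $C$ denotes constants that may depend on quantities already fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We use the standard singular value bounds for Gaussian matrices and the Gaussian Poincaré, Lipschitz concentration and Hanson–Wright inequalities.

### 6.1 Polynomial filters

Let $Y=A^{1/2}Z$ have columns $y_i$, and put

$$N=\frac{Y^\top Y}{n},\qquad G=\frac{YY^\top}{n},\qquad G'=\frac1n\sum_{i\ge3}y_iy_i^\top,\qquad\Psi=\mathbb E(Z^\top Z\mid N).$$

For a polynomial $q$, define

$$v(q)=\mathbb E\big[2\operatorname{tr}(q(G')A)-\operatorname{tr}\big((q(G')A)^2\big)\big]=T-\mathbb E\|A^{1/2}q(G')A^{1/2}-I\|_F^2 .$$

The statistic $h_q=y_1^\top q(G')y_2$ is a function of $N$. Integrating over $z_1,z_2$ gives

$$v(q)=\mathbb E[2h_q\,z_1^\top z_2-h_q^2]=T_*-\mathbb E(\Psi_{12}-h_q)^2.\tag{3}$$

The constant $q=T/\operatorname{tr}A^2$ has $v(q)=T_B$, so $T_*\ge T_B\ge T/\kappa$. Jensen's inequality gives $T_*\le T$ and monotonicity in $n$.

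**Lemma 3.** *Fix $\varepsilon>0$ and let $T$ be large.*

*(a) For each $\lambda$ there is $J=J(\varepsilon,\lambda,\kappa)$ such that, if $T\le\lambda n$, some nonrandom $q$ of degree less than $J$, with coefficients bounded by $J$, has $v(q)\ge T_*-\varepsilon T$.*

*(b) There is $\lambda=\lambda(\varepsilon,\kappa)$ such that $T_*\le T_B+\varepsilon T$ whenever $n\le\lceil T/\lambda\rceil$.*

*Proof.* If $T/n$ is below a small constant $\lambda_0$, then $\|G'-A\|\le C\sqrt{\lambda_0}$ outside an event of exponentially small probability. A polynomial approximating $1/x$ on $[1/(2\kappa),2\kappa]$ then has $v(q)\ge(1-\varepsilon)T$. For (a) we may therefore assume $T\asymp n$.

*Step 1: a formula for $\Psi$.* Let $O$ be an independent Haar orthogonal $T\times T$ matrix. Replace $Y$ by $OY$, which leaves $N$ unchanged, and put $\mathbf A=OAO^\top$. Given $Y$, the law of $\mathbf A$ is its prior reweighted by $\exp\{-n\operatorname{tr}(\mathbf A^{-1}G)/2\}$. Thus $\Phi(G)=\mathbb E(\mathbf A^{-1}\mid Y)$ satisfies $\Phi(QGQ^\top)=Q\Phi(G)Q^\top$ for orthogonal $Q$. It follows that $Y^\top\Phi(G)Y$ is a function of $N$. Since $Z^\top Z=Y^\top\mathbf A^{-1}Y$, this function is $\Psi$.

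Work in an eigenbasis of $G$, with eigenvalues $\ell_k$. Equivariance under sign changes makes $\Phi$ diagonal, with entries $\phi_k\in[0,\kappa]$. Its derivative in a direction $W$ is $-\frac n2\operatorname{Cov}(\mathbf A^{-1},\operatorname{tr}(\mathbf A^{-1}W)\mid Y)$. Differentiating the equivariance relation along a rotation of coordinates $k,l$ gives

$$\phi_k-\phi_l=n(\ell_l-\ell_k)\operatorname{Var}\big((\mathbf A^{-1})_{kl}\mid Y\big).$$

Hence $\phi_k$ is a nonincreasing function of $\ell_k$, and for every $u>0$,

$$\sum_{k,l:\,|\ell_k-\ell_l|\le u}|\phi_k-\phi_l|\le\kappa^2unT.\tag{4}$$

*Step 2: approximation.* Divide the line into bins of width $u$. Let $f$ be the average of the $\phi_k$ on each occupied bin and zero elsewhere. By monotonicity, bins with at most $\sqrt u\,T$ eigenvalues contribute at most $\kappa\sqrt u\,T$ to $\sum_k|\phi_k-f(\ell_k)|$. By (4), the other bins contribute at most $\kappa^2\sqrt u\,n$.

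Averaging $f$ over all shifts of the grid preserves this bound and gives a $(\kappa/u)$-Lipschitz function bounded by $\kappa$. Approximate it uniformly on $[0,C]$ by a polynomial. The event $\|G\|>C$ is exponentially unlikely. So for any $\varepsilon'>0$ there is a random $q_0$, with degree and coefficients bounded independently of $n$, such that

$$n^{-3}\,\mathbb E\|\Psi-Y^\top q_0(G)Y\|_F^2\le\varepsilon'.\tag{5}$$

*Step 3: nonrandom coefficients.* Apart from a term free of $q_0$, the normalized squared norm in (5) is a quadratic function of the coefficients of $q_0$. It involves the data only through $n^{-1}\operatorname{tr}N^j$ and $\mathbb E(n^{-2}\operatorname{tr}(Z^\top ZN^j)\mid N)$. These have variance $o(1)$ by the Poincaré inequality. Hence some nonrandom $q_0$ in the same bounded set satisfies (5) with $2\varepsilon'$. Exchangeability gives

$$\mathbb E(\Psi_{12}-y_1^\top q_0(G)y_2)^2\le C\varepsilon' n.$$

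*Step 4: removing two columns.* Substitute $G=G'+(y_1y_1^\top+y_2y_2^\top)/n$. Each term of $y_1^\top G^jy_2$ is $n$ times a product of factors $y_a^\top G'^{\,i}y_{a'}/n$, an odd number of which have $a\ne a'$. In every $L^p$, these mixed factors are $O(n^{-1/2})$, and the others are within $O(n^{-1/2})$ of their bounded means. Therefore $y_1^\top q_0(G)y_2=h_q+O_{L^2}(1)$ for a nonrandom $q$ with bounded degree and coefficients. Part (a) follows from (3).

For (b), monotonicity lets us take $n=\lceil T/\lambda\rceil$. For any $q$, the matrix $A^{1/2}q(G')A^{1/2}$ agrees with $q(0)A$ on a subspace of codimension at most $n$. If $\Pi_0$ is the projection onto it, then

$$\|(q(0)A-I)\Pi_0\|_F^2\ge\operatorname{tr}\Pi_0-\frac{(\operatorname{tr}A\Pi_0)^2}{\operatorname{tr}A^2\Pi_0}\ge T-T_B-C_\kappa n.$$

Thus $v(q)\le T_B+C_\kappa n$. Choose $\lambda$ large and apply (a) with $\varepsilon/2$. ∎

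*Proof of Theorem 2.* Part (a) follows from (3) and the first paragraph of the preceding proof. Part (b) follows from Lemma 3(b).

For (c), Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}\big((Z^\top Z-TI)N^j\big)=\sum_{r=0}^{j-1}\mathbb E\big[\operatorname{tr}N^j+\operatorname{tr}N^{r+1}\operatorname{tr}N^{j-1-r}\big].$$

Jointly orthogonally invariant symmetric matrices satisfy

$$\mathbb EW_{12}W'_{12}=\frac{\mathbb E[\operatorname{tr}WW'-\operatorname{tr}W\operatorname{tr}W'/n]}{(n-1)(n+2)}.$$

For a polynomial $p$ and $h=n\,p(N)_{12}$, these identities yield

$$\frac1n\mathbb E[2h\,z_1^\top z_2-h^2]\to\iint(x+y)\frac{p(x)-p(y)}{x-y}\,d\mu(x)\,d\mu(y)-\operatorname{Var}_\mu p,\tag{6}$$

uniformly over bounded degrees and coefficients. The left side is at most $T_*/n$, and Step 3 makes it arbitrarily close to $T_*/n$. So $T_*/n$ converges to the supremum of the right side over $p$.

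Taking imaginary parts in (2) gives $\gamma\int|am/(1-am)|^2d\nu\le1$, and hence $|zm(z)-1|\le\sqrt\gamma$. Thus $\chi(z)=2zm(z)-1$ is bounded in the upper half-plane. Write its boundary value at $x>0$ as $\psi(x)-2\pi ix\rho(x)$. Put $\alpha=\mu(\{0\})$ and $\psi(0)=\alpha-1$.

In (6), replace $1/(x-y)$ by the antisymmetric kernel $\operatorname{Re}(x-y+it)^{-1}$ and let $t\downarrow0$. Dominated convergence shows that the double integral is $2\int p\psi\,d\mu$. In particular $\int\psi\,d\mu=0$, and the supremum is $\int\psi^2d\mu$.

Finally, integrate $\chi(z)^3/z$ around a half-annulus whose radii tend to $0$ and $\infty$. The nontangential limits of $\chi$ there are $2\alpha-1$ and $1$. The imaginary part of the resulting identity is

$$-6\pi\int\psi^2\rho+8\pi^3\int x^2\rho^3+\pi\{1-(2\alpha-1)^3\}=0 .$$

Solving for $\int\psi^2\rho$ and adding the contribution $\alpha(1-\alpha)^2$ of the atom proves (c). ∎

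### 6.2 The lower bound

Put $s^2=1-b$ and $s_k^2=1-B_{kk}$. We have $\Gamma\succeq C^{-1}(\delta+1/n)I$, and the quadratic form of $\Gamma$ at $e_k-e_l$ has this order. Therefore

$$\eta_{kl}^2\asymp\frac{\delta^2}{\delta+1/n},\qquad D\asymp\min(T\delta,\,Tn\delta^2).\tag{7}$$

Under the assumptions of Theorem 1, this gives $\delta\to0$, $\eta_{kl}\to0$, $T\delta\to\infty$ and $T\delta^2=o(D)$. If $T=O(n)$, it also gives $n\delta\to\infty$ and $D\asymp T\delta$.

Let $Q_\theta$ be the law of the Gram matrix of $(y_1+\theta y_2,y_2,\dots,y_n)$. An invertible linear map of the Gram matrix carries the pair $(Q_t,Q_{t'})$ to $(Q_{t-t'},Q_0)$.

**Lemma 4.** *If $T=O(n)$, $\theta\to0$ and $T\theta^2\to\infty$, then under $Q_\theta$,*

$$\log\frac{dQ_\theta}{dQ_0}=(1+o_P(1))\frac{T_*\theta^2}{2}.$$

*Proof.* We bound the mean from above and the random variable from below.

Rotate $Y$ as in Step 1, so that the Gram matrix is sufficient. Let $p$ be the conditional density of $y_1$ given $Y'=(y_2,\dots,y_n)$. Then

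$$\mathrm{KL}(Q_\theta\|Q_0)=\mathbb E[\log p(y_1)-\log p(y_1+\theta y_2)].$$

The density $p$ is a mixture of $\mathcal N(0,\mathbf A)$ densities and depends on $Y'$ only through $G''=Y'Y'^\top/(n-1)$. Moreover, $\nabla\log p(y_1)=-\Phi(G)y_1$, so $|\nabla\log p(y)|\le\kappa|y|$ everywhere.

By invariance of $Y'$ under right rotations, we may replace $y_2$ by $Y'w/|w|$, with $w\sim\mathcal N(0,I/(n-1))$ independent. By the gradient bound, replacing this vector by $Y'w$ changes the expectation by $O(|\theta|T/\sqrt n)=o(T\theta^2)$.

Given $Y'$, the vector $y_1+\theta Y'w$ has density $\tilde p=p*\mathcal N(0,\theta^2G'')$. The conditional expectation is now $\mathrm h(\tilde p)-\mathrm h(p)+\mathrm{KL}(\tilde p\|p)$, where $\mathrm h$ is differential entropy. De Bruijn's identity and the decrease of Fisher information under convolution give

$$\mathbb E[\mathrm h(\tilde p)-\mathrm h(p)]\le\frac{\theta^2}2\,\mathbb E\big[y_1^\top\Phi G''\Phi y_1\big]=\frac{\theta^2}2\,\mathbb E\Psi_{12}^2=\frac{T_*\theta^2}{2}.$$

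By joint convexity, $\mathbb E\,\mathrm{KL}(\tilde p\|p)\le\frac14\theta^4\,\mathbb E\operatorname{tr}((\mathbf A^{-1}G'')^2)=O(T\theta^4)$. So the mean log-likelihood ratio is at most $(1+o(1))T_*\theta^2/2$.

For the lower bound, return to the unrotated $Y$ and take $q$ from Lemma 3(a). Put

$$\tau_1=y_2^\top q(G')y_2,\qquad \tau_2=y_2^\top q(G')Aq(G')y_2 .$$

Given the other columns, $h_q$ has law $\mathcal N(\theta\tau_1,\tau_2)$ under $Q_\theta$. Each $\tau_j$ is $C\sqrt T$-Lipschitz in $Z$ on the convex set $\{\|Z\|\le C\sqrt n,\ |z_2|\le2\sqrt T\}$. It is therefore within $\varepsilon T$ of its mean outside an event of probability $e^{-T/C}$.

The event $\{\theta h_q\ge\theta^2(\mathbb E\tau_1-2\varepsilon T)\}$ thus has $Q_\theta$-probability tending to one. By Chernoff's bound, its $Q_0$-probability is at most

$$\exp\{-\theta^2(v(q)-5\varepsilon T)/2\}+e^{-T/C}.$$

Consequently the log-likelihood ratio exceeds $\theta^2(T_*-7\varepsilon T)/2$ with $Q_\theta$-probability tending to one. Its negative part has mean at most one, and $\varepsilon$ is arbitrary. Together with the bound on the mean, this proves the lemma. ∎

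*Proof of Theorem 1(b).* Let $\eta=\eta_{12}$ be the smallest separation. Add independent $\mathcal N(0,A)$ series until there are $\max(n,\lceil T/\lambda\rceil)$ in total. For a large fixed $\lambda$, Lemma 3(b) shows that this multiplies $T_*$ by at most $1+\varepsilon/8$. Reveal the Gram matrix of all these series, which determines $R$, and write $p_c$ for its density with respect to a common dominating measure.

Fix $c$. For $i$ in community 1, let $c^i$ be obtained by moving $i$ to community 2, and put

$$\xi_i=\min(1,p_{c^i}/p_c),\qquad W(c)=\sum_{i:\,c_i=1}\xi_i .$$

We first show that $W(c)$ is large with high probability.

*Step 1: one node.* Let $\bar X$ contain the community averages of the nodes other than $i$, with sizes $n'_k$, and let $\Gamma_n=B+\operatorname{diag}(s_k^2/n_k')$. If $i$ has label $k$, its conditional law given the other series is $\mathcal N(m_k,\sigma_k^2A)$, where

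$$m_k=\bar X\Gamma_n^{-1}B_k,\qquad\sigma_k^2=1-B_k^\top\Gamma_n^{-1}B_k\in[s_k^2,\ s_k^2(1+1/n_k')].$$

Since $\Gamma_n^{-1}B_k=O(1)$, we have $\sigma_1^2-\sigma_2^2=O(\delta)$.

Let $p_t$ be the density of the Gram matrix when this conditional law is $\mathcal N(m_1+t(m_2-m_1),\sigma_1^2A)$, so that $p_0=p_c$. After a linear change of the node coordinates, this is the family $Q_{t\eta_n}$ with $\eta_n\sim\eta$. Here $y_1=(x_i-m_1)/\sigma_1$, and $y_2$ is the standardized $m_2-m_1$. By Lemma 4, under $p_{1/2}$ both $\log(p_{1/2}/p_0)$ and $\log(p_{1/2}/p_1)$ are at most $(1+\varepsilon/6)D$ with probability tending to one.

The laws $p_1$ and $p_{c^i}$ differ only in the conditional variance. Data processing gives $\mathbb E_{p_1}(p_1/p_{c^i})^j\le e^{C_jT\delta^2}=e^{o(D)}$ for each fixed $j$. Hence $p_1/p_{c^i}>e^{\varepsilon D/6}$ has $p_1$-probability at most $e^{-3D}$. Changing measure to $p_{1/2}$, we conclude that

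$$\mathcal E=\{p_{1/2}\le e^{(1+\varepsilon/3)D}\min(p_c,p_{c^i})\}$$

has $p_{1/2}$-probability tending to one.

*Step 2: conditioning on invariants.* Let $\mathcal V$ be the space of vectors supported on community 1 with sum zero. The law $p_c$ is invariant under the orthogonal group of $\mathcal V$, acting on node coordinates. Let $\mathcal F$ be the invariant $\sigma$-field of the Gram matrix. Let $\omega_i$ be the normalized projection of $e_i$ on $\mathcal V$. We claim that $\mathbb E_c(p_{1/2}/p_0\mid\mathcal F)\to1$ in $L^2$.

After whitening by $P^{-1/2}$, the node covariance under $p_{1/2}$ is $I+\Theta$, where

$$\Theta=\theta(uv^\top+vu^\top)+\theta^2uu^\top,\qquad\theta=\eta_n/2,$$

and $u,v$ are the orthonormal directions of $y_1,y_2$. The vector $u\propto P^{-1/2}e_i$ is a multiple of $\omega_i$ plus a vector of norm $O(n^{-1/2})$ in $\mathcal V^\perp$. The coefficients of $m_2-m_1$ are constant on community 1 except at $i$, so the projection of $v$ on $\mathcal V$ has norm $O(n^{-1/2})$.

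For a Haar rotation $O$ of $\mathcal V$, put $t=|\langle\omega_i,O\omega_i\rangle|+1/n$. Then $|\langle u,Ou\rangle|\le Ct$, while $|\langle u,Ov\rangle|$ and $|\langle v,Ou\rangle|$ are at most $Cn^{-1/2}$. The matrix $\Theta O\Theta O^\top$ has rank at most two. By these bounds, the sum and product of its two possibly nonzero eigenvalues are at most $C\theta^2t$ in absolute value.

The full-data likelihood ratio, averaged over the group, therefore has second moment

$$\mathbb E_O\det(I-\Theta O\Theta O^\top)^{-T/2}\le\mathbb E_Oe^{CDt}\to1,$$

since $D=O(\log n)$. The claim follows by Jensen's inequality. Combining it with Step 1 gives

$$\mathbb E_c(\xi_i\mid\mathcal F)\ge e^{-(1+\varepsilon/3)D}\,\mathbb E_c\Big(\frac{p_{1/2}}{p_0}\mathbf 1_{\mathcal E}\Bigm|\mathcal F\Big)=(1-o_P(1))\,e^{-(1+\varepsilon/3)D}.$$

*Step 3: many nodes.* The covariance under $c^i$ depends on $i$ only through $\omega_i$, and does so equivariantly. Given $\mathcal F$, the family $(\xi_i)$ is thus distributed as $(f(O\omega_i))$ for a single function $f$ on the sphere with values in $[0,1]$. For $i\ne j$, $\langle\omega_i,\omega_j\rangle=\varrho=-1/(n_1-1)$.

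We bound covariances using spherical harmonics, as in Klartag and Regev (2011). By the Funk–Hecke formula, averaging over points at inner product $\varrho$ on $S^{d-1}$ multiplies harmonics of degree $k$ by $\mathbb E(\varrho+\mathrm i\sqrt{1-\varrho^2}\,\zeta)^k$. Here $\zeta$ is a coordinate of a uniform point on $S^{d-2}$, and $d=n_1-1$. The multiplier is $\varrho$ for $k=1$ and has modulus at most $\varrho^2+1/(d-1)$ for $k\ge2$.

It follows that $\operatorname{Cov}(\xi_i,\xi_j\mid\mathcal F)\le Cn^{-1}\mathbb E(\xi_i\mid\mathcal F)$, and hence $\operatorname{Var}(W\mid\mathcal F)\le C\,\mathbb E(W\mid\mathcal F)$. Chebyshev's inequality gives

$$\mathbb P_c\big(W(c)\ge w_n\big)\to1,\qquad w_n=ne^{-(1+\varepsilon/2)D}\to\infty .$$

*Step 4: counting.* Put $r=ne^{-(1+\varepsilon)D}$. Let $\mathcal C$ and $\mathcal C'$ be the sets of labelings with the sizes of $c$ and $c^i$, respectively. Fix the data and an estimate $\hat c$, and let $d_H$ be Hamming distance.

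If $d_H(c,\hat c)\le r$ and $W(c)\ge w_n$, then the sum of $p_{c^i}$ over nodes with $c_i=\hat c_i=1$ is at least $(w_n-r)p_c$. Each $c'\in\mathcal C'$ arises from at most $r+1$ such pairs $(c,i)$, because $i$ must be a disagreement between $c'$ and $\hat c$. Sum over $c$ and over label permutations, and integrate over the data. This gives

$$\mathbb P\big(nL(\hat c,c)\le r,\ W(c)\ge w_n\big)\le K!\,\frac{r+1}{w_n-r}\cdot\frac{|\mathcal C'|}{|\mathcal C|}\to0,$$

since $|\mathcal C'|/|\mathcal C|=n_1/(n_2+1)$ is bounded. ∎

### 6.3 The upper bound

Represent the series as

$$x_i=\sqrt b\,g+f_{c_i}+s_{c_i}\epsilon_i .$$

Here $g$ and the $\epsilon_i$ are independent $\mathcal N(0,A)$ vectors. They are independent of $F=(f_1,\dots,f_K)$, which has $\operatorname{Cov}(f_k,f_l)=\delta(B_0)_{kl}A$. Put $r_i=\sqrt T/|x_i|$ and $\tilde x_i=r_ix_i$.

Let $X,\tilde X,E$ have columns $x_i,\tilde x_i,\epsilon_i$, and let $U$ be the true membership matrix. Then $R=\tilde X^\top\tilde X/T$ and

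$$\tilde X=FU^\top+sE+\Xi,\qquad\Xi=\sqrt b\,g(r-\mathbf 1)^\top+FU^\top\operatorname{diag}(r_i-1)+E\operatorname{diag}(r_is_{c_i}-s).\tag{8}$$

With $\tau=\sqrt{n/T}$, the standard Gaussian bounds and $T\gg\log n$ give

$$\begin{gathered}|r-\mathbf 1|=O_P(\tau),\qquad\max_i|r_i-1|=o_P(1),\qquad F^\top F=T\delta(B_0+o_P(1)),\\ \|E^\top E/T-I\|=O_P(\tau+\tau^2),\qquad\|F^\top E\|=O_P(\sqrt{nT\delta}),\qquad|F^\top g|=O_P(\sqrt{T\delta}).\end{gathered}\tag{9}$$

Every node set used by the algorithm has size of order $n$ and community proportions tending to $\pi$. It is an instance of the same model, with an exponent of order $D$.

**Lemma 5.** *Spectral clustering has error $O_P(1/D)$.*

*Proof.* By (9), $\|\Xi\|=O_P(\sqrt T(\tau+\delta))$. Expanding (8) and using (7) gives

$$\Big\|R-s^2I-\frac{UF^\top FU^\top}{T}\Big\|=O_P\big(\tau+\tau^2+\delta+n\sqrt{\delta/T}+\sqrt n\,\delta^{3/2}\big)=O_P\Big(\frac{n\delta}{\sqrt D}\Big).$$

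On $\mathbf 1^\perp$, the compression of $UF^\top FU^\top/T$ has $K-1$ nonzero eigenvalues, all of order $n\delta$. The rows of its eigenvector matrix are constant on communities and differ by order $n^{-1/2}$ between communities. By the Davis–Kahan theorem, the squared Frobenius error of the estimated eigenvectors is $O_P(1/D)$, up to rotation. When this error is small, approximate $K$-means mislabels a fraction of nodes at most a constant times as large (Lei and Rinaldo, 2015, Lemma 5.3). ∎

Now consider one fold of a pass. Matrices refer to the nodes in $I_2$, and $n$ is the number of nodes in the pass. The vector $S_i$ is an injective linear image of the projection $P_{\mathcal W}\tilde x_i$, where

$$\mathcal W=\operatorname{span}\{(\tilde X\tilde X^\top)^j\tilde X\hat U:\ 0\le j<J\}.$$

Linearizing the normalization $r_i$ leads to the noise vector

$$\zeta_i=s\epsilon_i-\frac{\sqrt b\,g}{2T}\Big(2s\sqrt b\,\langle g,\epsilon_i\rangle+s^2(|\epsilon_i|^2-T)\Big).$$

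Let $\Lambda=\operatorname{Cov}(\zeta_i\mid g)$. The linear part of $\zeta_i$ is $s(I-bgg^\top/T)\epsilon_i$, and it is uncorrelated with the quadratic part. So $C^{-1}I\preceq\Lambda\preceq CI$ with probability tending to one. Also,

$$w^\top\Lambda w=s^2w^\top Aw+o_P(T)\quad\text{if }|w|=O_P(\sqrt T)\text{ and }\sqrt b\,\langle w,g\rangle=o_P(T).\tag{10}$$

The squared Mahalanobis distances between communities in the space $\mathcal W$ are

$$\Delta_{kl}^2=\sup_{w\in\mathcal W}\{2\langle w,f_k-f_l\rangle-w^\top\Lambda w\},\qquad\Delta=\min_{k\ne l}\Delta_{kl}.$$

**Lemma 6.** *If the labels on $I_2$ have error $o_P(1)$, then $\Delta^2\ge D/C$ with probability tending to one. For each $\varepsilon>0$ there are $J,M$, depending only on $\varepsilon,\kappa$, such that error $o_P(1/D)$ implies $\Delta^2\ge8(1-\varepsilon)D$ with probability tending to one.*

*Proof.* Fix $k\ne l$, write $\eta=\eta_{kl}$, and put $\beta=\Gamma^{-1}(B_k-B_l)/(s\eta)$. Then

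$$\beta^\top\Gamma\beta=1,\qquad\beta^\top(B_k-B_l)=s\eta,\qquad|\beta|=O((\delta+1/n)^{-1/2}).$$

Both $\Gamma\beta$ and $(\Gamma-b\mathbf 1\mathbf 1^\top)\beta$ are $O(\sqrt{\delta+1/n})$, so $b\,\mathbf 1^\top\beta\to0$.

Let $V=U(U^\top U)^{-1}$ and $\Pi=I-VU^\top$. Their estimated versions satisfy $\|\hat V-V\|=o_P(n^{-1/2})$ and $\|\hat\Pi-\Pi\|=o_P(1)$.

The vector $w_0=XV\beta$ has covariance $\sigma^2A$, with $\sigma^2\le1+7/M$ for large $n$. Its cross-covariances with $f_k-f_l$ and $g$ are $s\eta A$ and $\sqrt b(\mathbf 1^\top\beta)A$. The matrix $G_0=E\Pi E^\top/n$ is independent of $(w_0,F,g)$.

Let $Q=q(G_0)$, where either $q$ is constant, or $T\le\lambda n$ and $q$ comes from Lemma 3(a). Conditional means and variances give

$$\begin{gathered}\langle Qw_0,f_k-f_l\rangle=s\eta\{\operatorname{tr}QA+o_P(T)\},\qquad\sqrt b\,\langle Qw_0,g\rangle=o_P(T),\\ w_0^\top QAQw_0=\sigma^2\operatorname{tr}((QA)^2)+o_P(T).\end{gathered}$$

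We will find $w\in\mathcal W$ with

$$|w-Qw_0|=o_P(\sqrt T),\qquad|F^\top(w-Qw_0)|=o_P(T\eta).\tag{11}$$

Using $\eta w/s$ in the definition of $\Delta_{kl}$, together with (10), then gives

$$\Delta_{kl}^2\ge\eta^2\{2\operatorname{tr}QA-\sigma^2\operatorname{tr}((QA)^2)-o_P(T)\}.\tag{12}$$

*Constant filter.* Take $\hat w=\tilde X\hat V\beta=w_0+Xu$, where $u=\operatorname{diag}(r)\hat V\beta-V\beta$. We have $|u|=o_P(|\beta|/\sqrt n)$. Since $\mathbf 1^\top\hat V=\mathbf 1^\top V$, we also have $\mathbf 1^\top u=(r-\mathbf 1)^\top\hat V\beta=O_P(|\beta|/\sqrt T)$. Substitute these bounds and (9) in

$$Xu=\sqrt b\,g\,\mathbf 1^\top u+FU^\top u+E\operatorname{diag}(s_{c_i})u .$$

This gives $|Xu|=o_P(\sqrt T)$ and $|F^\top Xu|=o_P(T\delta|\beta|)=o_P(T\eta)$. So (11) holds for $w=q\hat w$. With $q=T/\operatorname{tr}A^2$, after optimizing the scale of $w$, (12) gives $\Delta_{kl}^2\ge(1-o_P(1))\eta^2T_B/\sigma^2$. This proves the first assertion. By Lemma 3(b), it also proves the second when $T>\lambda n$ for a suitable $\lambda$.

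*Polynomial filter.* Suppose $T\le\lambda n$ and the error is $o_P(1/D)$. Put $\hat G=\tilde X\hat\Pi\tilde X^\top/(s^2n)$ and $w=q(\hat G)\hat w$. The range of $\tilde X(I-\hat\Pi)\tilde X^\top$ lies in that of $\tilde X\hat U$, so $w\in\mathcal W$.

Since $T\delta\asymp D$, we have $\|FU^\top\hat\Pi\|\le\|F\|\,\|U-\hat U\|=o_P(\sqrt n)$. Put $r_i^0=\sqrt T/|\sqrt b\,g+s\epsilon_i|$. The difference $|x_i|^2-|\sqrt b\,g+s\epsilon_i|^2$ has mean zero and variance $O(T\delta)$, so $|r-r^0|=o_P(\tau)$. Thus (8) gives

$$\|\tilde X\hat\Pi-Y_1\|=o_P(\sqrt n),\qquad Y_1=\big(sE+\sqrt b\,g(r^0-\mathbf 1)^\top\big)\Pi .$$

With $G_1=Y_1Y_1^\top/(s^2n)$, it follows that $w=q(G_1)w_0+o_P(\sqrt T)$.

The matrix $q(G_1)-q(G_0)$ has bounded rank, has norm $O_P(\sqrt b)$, and is independent of $F$. Apply it to the three parts of $w_0$:

- The part $F\beta$ gives a vector of norm $O_P(1)$, by independence.
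- The part $\sqrt b(\mathbf 1^\top\beta)g$ gives $O_P(b|\mathbf 1^\top\beta|\sqrt T)=o_P(\sqrt T)$.
- The noise part gives $O_P(|\beta|)=o_P(\sqrt T)$.

This proves the first bound in (11). The second follows because $\|F\|=O_P(\sqrt{T\delta})$ and $\eta\asymp\sqrt\delta$.

Finally, $G_0$ is distributed as $G'$ with at most $3n/M$ summands removed. Their total trace is at most $4T/M$ with probability tending to one. By the Poincaré inequality, the traces in $v(q)$ are within $o_P(T)$ of their means. The expression in braces in (12) is therefore at least $v(q)-CT/M-o_P(T)$, with $C$ depending only on $J,\lambda,\kappa$. Choose $\lambda$ and $J$ by Lemma 3, and then choose $M$ large. ∎

**Lemma 7.** *Suppose the labels on $I_1$ have error $e=O_P(1/D)$, and $\Delta^2\ge D/C$ with probability tending to one. Given everything except the noise on $I_0$, each node of $I_0$ is mislabeled, up to the naming of labels, with probability at most*

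$$K\exp\Big\{-\frac{(1-o_P(1))\Delta^2}{8(1+O_P(eD))^2}\Big\}+e^{-D}.$$

*Proof.* First, $\|P_{\mathcal W}F\|^2=O_P(D)$. Indeed, it is always $O_P(T\delta)$, which suffices if $T\le2n$. If $T>2n$, then $\mathcal W$ lies in the range of $X$, whose smallest singular value is at least $\sqrt T/C$ with probability tending to one. Hence $\|P_{\mathcal W}F\|^2\le C\|X^\top F\|^2/T=O_P(Tn\delta^2)$, and (7) applies.

Condition on $g$, $F$ and the nodes in $I_2$. For $i\in I_0\cup I_1$, put

$$t_i=1+|P_{\mathcal W}\epsilon_i|+T^{-1/2}\big(|\langle g,\epsilon_i\rangle|+\delta^{-1/2}|F^\top\epsilon_i|+\big||\epsilon_i|^2-T\big|\big).$$

On an event of probability tending to one, the conditional tails satisfy $\mathbb P(t_i>t)\le Ce^{-t^2/C}$ for $t\le\sqrt T$. Thus $\max_it_i=o_P(\sqrt T)$. A first-order expansion of $r_i$ gives, uniformly in $i$,

$$P_{\mathcal W}\tilde x_i=\mu_{c_i}+P_{\mathcal W}\zeta_i+O_P\big(\sqrt\delta\,t_i+t_i^2/\sqrt T\big),\tag{13}$$

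where $\mu_k=P_{\mathcal W}\big[f_k+\{1-\tfrac b2(|g|^2/T-1)\}\sqrt b\,g\big]$. The remainder is $o_P(1)\,t_i$.

Choose coordinates on $\mathcal W$ in which $P_{\mathcal W}\zeta_i$ has identity covariance. The algorithm is invariant under this choice, and $|\mu_k-\mu_l|=\Delta_{kl}=O_P(\sqrt D)$. The noise vectors are conditionally independent with bounded fourth moments. In particular, their squared norms sum to $o_P(n)$ over the mislabeled nodes of $I_1$.

The law of large numbers and the Cauchy–Schwarz inequality now give $\hat\mu_k=\mu_k+o_P(1)$ and

$$\hat\Lambda=I+\frac1{|I_1|}\sum_{j\in I_1}(\mu_{c_j}-\mu_{\hat c_j})(\mu_{c_j}-\mu_{\hat c_j})^\top+o_P(1).$$

So $\hat\Lambda$ has condition number $\varkappa\le1+O_P(eD)+o_P(1)$.

Take $i\in I_0$ with $c_i=k$. Outside an event of probability $e^{-D}$, we have $t_i\le C\sqrt D$. Let $u$ be the unit vector along $\hat\Lambda^{-1}(\hat\mu_l-\hat\mu_k)$. By (13), preferring $l$ to $k$ then requires

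$$\langle u,P_{\mathcal W}\zeta_i\rangle\ge\frac{\Delta_{kl}}{2\varkappa}-o_P(\sqrt D).$$

The left side is a centered Gaussian polynomial of degree two with variance one. Its quadratic part has operator norm $O(T^{-1/2})$. Diagonalizing shows that its log moment generating function is at most $t^2/\{2(1-Ct/\sqrt T)\}$ for $0\le t<\sqrt T/C$. Since $D=o(T)$, Chernoff's bound and a union bound over $l$ complete the proof. ∎

*Proof of Theorem 1(a).* By Lemma 5, every spectral clustering has error $O_P(1/D)$. Whenever the labels on $I_1$ are consistent, step 1 therefore names the labels consistently across folds with probability tending to one.

The first assertion of Lemma 6, Lemma 7 and Markov's inequality show that $\mathrm{Pass}(I,\mathrm{SC})$ has error $o_P(1/D)$. In the outer pass we may then apply the second assertion of Lemma 6 with $\varepsilon/3$, and Lemma 7 with $eD=o_P(1)$. With probability tending to one, every conditional misclassification probability is at most $e^{-(1-\varepsilon/2)D}$. Markov's inequality on each of the $M$ folds gives $L(\hat c,c)\le e^{-(1-\varepsilon)D}$ with probability tending to one. ∎
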